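\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Sw}{\mathcal{S}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf Exact Conditions for Mean Square Stability of Linear Quantum
Systems with Sector Bounded Hamiltonian Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the mean square stability of a linear open quantum
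system whose Hamiltonian has a time-invariant, non-quadratic perturbation
with sector bounded gradient. Two necessary and sufficient conditions are
given. First, if the perturbation also satisfies a second derivative
bound, the quantum system is mean square stable exactly when an associated
classical Lur'e system decays exponentially to a bounded set. Second, we
consider anti-Wick quantized perturbations which satisfy the sector bound
up to a sublinear term, with no second derivative bound. For this class,
the robust stability margin is characterized by the classical trajectories
which obey the sector bound and an explicit bound on the work done by the
perturbation. In a two-mode example, this margin exceeds the small gain
and Popov margins by an arbitrarily large factor.
\end{abstract}

\section{Introduction}
Absolute stability theory asks when a linear system remains stable under
feedback through every nonlinearity in a given class. Classically, the
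available tests include the small gain theorem, the Popov criterion and
dynamic multipliers \cite{Kha,ZF,MR}. Exact criteria are also known for
time-varying nonlinearities \cite{MP}. The purpose of this paper is to
find exact criteria for open quantum systems in which the nonlinearity
comes from a perturbation of the Hamiltonian.

This problem was introduced by Petersen, Ugrinovskii and James \cite{PUJ},
using the dissipativity theory of \cite{JG}. Their main result is a small
gain condition for robust mean square stability, under a sector bound on
the first derivative of the perturbation and a uniform bound on a second
derivative. Later papers gave Popov conditions \cite{JPU,Pet}, and treated
dynamic uncertainties \cite{Pet2} and Weyl quantized perturbations
\cite{SVP}. All of these conditions are only sufficient. For the static
perturbations considered here, they rest on a Lyapunov operator which is
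quadratic, or quadratic plus a multiple of the perturbation. A separate
literature compares Lindblad evolution with its classical limit for smooth
Hamiltonians and small Planck constant, on time intervals which depend on
that constant \cite{HRR,GHZ}.

We show that a much larger family of classical Lyapunov functions can be
quantized. For finitely many modes, vacuum inputs and time-invariant
perturbations, this gives two results.
\begin{enumerate}
\item Under the sector and second derivative bounds of \cite{PUJ}, each
perturbed quantum system is mean square stable \emph{if and only if} its
classical counterpart satisfies the same kind of estimate
(Theorem~\ref{T2}). Hence classical tests for exponential stability apply
to the quantum system, including the Zames--Falb test. The way in which we
read the formal power series of \cite{PUJ} is specified in
Section~\ref{sec:pert}.
\item For anti-Wick perturbations which satisfy the sector bound up to a
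sublinear term, with no second derivative bound, we characterize the
\emph{exact} robust stability margin (Theorem~\ref{T3}). This class
contains the preceding one.
\end{enumerate}
We also show that the scalar frequency condition printed in
\cite[Theorem~4]{PUJ} is not sufficient as it stands. A corrected version
follows from Theorem~\ref{T3}.

Several ideas are borrowed. Lyapunov functions for a stochastic system
were built from a deterministic scaling limit in \cite{DW}. Following a
classical orbit by coherent states goes back to \cite{Hep}, and we measure
the error by a quadratic cost as in \cite{GP}. For anti-Wick calculus with
rough symbols, see \cite{Ler}. Interpolation conditions on a potential
were used for absolute stability in \cite{VL}.

Section~\ref{sec:sys} describes the systems and proves a general stability
theorem. Section~\ref{sec:pert} introduces the sets of perturbations. The
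two main results are proved in Sections~\ref{sec:smooth} and
\ref{sec:rough}. Section~\ref{sec:ex} contains examples and
Section~\ref{sec:con} concludes.

\section{Quantum Systems}\label{sec:sys}
Consider $n$ modes $a=(q+ip)/\sqrt2$ on $L^2(\R^n)$. The vector $x=(q,p)$
satisfies $[x_j,x_l]=i\Omega_{jl}$, where
$\Omega=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$. The
system $(S,L,H)$ has $L=Nx$ and $H=\frac12x^TMx+H_2$, with $N$ complex and
$M$ real symmetric. With vacuum inputs, its generator is
\[
\G(X)=i[H,X]+\tfrac12L^\dagger[X,L]+\tfrac12[L^\dagger,X]L .
\]
The nominal generator $\G_1$ corresponds to $H_2=0$. It satisfies
$\G_1(x)=Ax$, where $A=\Omega(M+\operatorname{Im}N^\dagger N)$.

Put $Q=x^Tx=\sum_j(a_j^*a_j+a_ja_j^*)\ge1$, and $\Lambda(y)=1+|y|$ for
$y\in\R^{2n}$. Commutators and operator inequalities are understood as
forms on the Schwartz space $\Sw$. The letters $K$ and $c$ denote positive
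constants which may change from line to line.

Let $D(y)$ be the displacement operator, so that $D(y)^*xD(y)=x+y$, and
let $|y\rangle=D(y)|0\rangle$. Then
$|\langle y|y'\rangle|=e^{-|y-y'|^2/4}$. The anti-Wick quantization of $g$
is
\[
\Op(g)=(2\pi)^{-n}\int g(y)\,|y\rangle\langle y|\,dy .
\]
We use the following standard facts \cite{Fol,Ler}. The map $\Op$ is
positive and unital, $\Op(g)$ preserves $\Sw$ if $g$ is polynomially
bounded, and
\begin{gather}
\Op(y)=x,\qquad \Op(|y|^2)=Q+n,\qquad
\Op(g)^*\Op(g)\le\Op(|g|^2),\label{op1}\\
\Op(e^{i\xi\cdot y})=e^{-|\xi|^2/4}e^{i\xi\cdot x},\label{op2}\\
i[\Op(g),x]=\Omega\Op(\nabla g),\qquad
x\Op(g)+\Op(g)x=\Op(2yg-\nabla g).\label{op3}
\end{gather}
The next assumption is in force throughout this section.

\begin{assumption}\label{A1}
$H_2=\Op(h)+H_3$. Here $h\in C^1(\R^{2n})$ is real with
$|\nabla h|\le K\Lambda$, and $H_3$ is bounded and self-adjoint with
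bounded commutators $[H_3,x_j]$.
\end{assumption}

We write $b(y)=Ay+\Omega\nabla h(y)$ and
$\langle X\rangle_t=\Tr\rho_tX$. A \emph{state trajectory} is a weakly
continuous family $\rho_t\ge0$ with $\Tr\rho_t\le\Tr\rho_0=1$ and
$\langle Q\rangle_0<\infty$, such that
\begin{equation}\label{master}
\langle X\rangle_t=\langle X\rangle_0+\int_0^t\langle\G(X)\rangle_s\,ds
\end{equation}
for every finite matrix $X$ in the number basis. This is the master
equation for matrix elements. Our estimates hold for all of its solutions,
including the one given by the minimal semigroup.

\begin{definition}
As in \cite{PUJ}, the system is \emph{mean square stable} if there are
$c_1,c_2>0$ and $c_3\ge0$ such that every state trajectory satisfies
\begin{equation}\label{ms}
\langle Q\rangle_t\le c_1e^{-c_2t}\langle Q\rangle_0+c_3
\qquad\forall t\ge0 .
\end{equation}
It is \emph{robustly mean square stable} for a set of perturbations if it
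is mean square stable for each $H_2$ in the set.
\end{definition}

The first lemma is a standard non-explosion argument; compare \cite{CF}.

\begin{lemma}\label{L1}
Every state with $\langle Q\rangle_0<\infty$ starts a state trajectory.
Every state trajectory satisfies $\Tr\rho_t=1$ and
$\langle Q\rangle_t\le e^{Kt}\langle Q\rangle_0$. Also, (\ref{master})
holds whenever $QX$ and $XQ$ are bounded.
\end{lemma}

\begin{proof}
Let $P_j$ be the spectral projection of $Q$ on $[0,j]$. Solve the finite
dimensional master equation with data $P_jHP_j$, $P_jLP_j$ and
$P_j\rho_0P_j$. On a finite matrix $X$, the truncated generators converge
in norm to the finite rank operator $\G(X)$. So each matrix element is
Lipschitz in $t$ uniformly in $j$, and a subsequence converges weak$^*$ to
a state trajectory.

By (\ref{op1}), $HQ^{-1}$ is bounded, as are $L^\dagger LQ^{-1}$ and
$LQ^{-1/2}$. If $QX$ and $XQ$ are bounded, then so is $Q^{1/2}XQ^{1/2}$.
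Hence $\G(P_jXP_j)\to\G(X)$ boundedly in the weak operator topology, and
(\ref{master}) holds for $X$.

By (\ref{op1}) and (\ref{op3}), $\G(Q)\le KQ$. For $Z=(r+Q)^{-1}$, this
gives
\[
\G(Z)=-Z\G(Q)Z+\sum_jZ[Q,L_j]^*Z[Q,L_j]Z\ge-KQZ^2 .
\]
Apply (\ref{master}) to $rZ$ and let $r\to\infty$. Since $rQZ^2\to0$
boundedly and strongly, $\Tr\rho_t=1$. Then $Q_r=r-r^2Z=rQZ$ satisfies
$\langle Q_r\rangle_t\le\langle Q\rangle_0+K\int_0^t\langle Q_r\rangle_sds$.
Gronwall's inequality and monotone convergence finish the proof.
\end{proof}

\subsection{Quantization of Lyapunov Functions}
Let $\mu_t(dy)=(2\pi)^{-n}\langle y|\rho_t|y\rangle dy$. This is a
probability measure, and $\langle\Op(g)\rangle_t=\int g\,d\mu_t$. The next
lemma compares $\mu_t$ with the classical flow. It allows the test
function to be rough, provided that its roughness is locally a multiple of
that of $h$.

\begin{lemma}\label{L2}
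Let $U\in C^1$ be real with $\nabla U=\alpha+\beta\nabla h$. Suppose that
the vector field $\alpha$ is globally Lipschitz, and that the function
$\beta\in C^1$ satisfies $|\beta|+\Lambda|\nabla\beta|\le K$. Then
(\ref{master}) holds for $X=\Op(U)$. For each $\epsilon>0$, every state
trajectory satisfies
\begin{equation}\label{key}
\Big|\frac{d}{dt}\int U\,d\mu_t-\int b\cdot\nabla U\,d\mu_t\Big|
\le\epsilon\langle Q\rangle_t+K_\epsilon\qquad\text{for a.e. }t .
\end{equation}
The constant $K_\epsilon$ depends on $H_2$ only through the bounds assumed
here and in Assumption~\ref{A1}.
\end{lemma}

\begin{proof}
We first prove that
\begin{equation}\label{form}
\pm\big(\G(\Op U)-\Op(b\cdot\nabla U)\big)\le\epsilon Q+K_\epsilon .
\end{equation}

\emph{The terms without $H_3$.} Let
$Y=\G_1(\Op U)+i[\Op h,\Op U]-\Op(b\cdot\nabla U)$. By (\ref{op3}) and
$\G_1(x)=Ax$, there is a constant matrix $\Sigma$ such that
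\[
\G_1(\Op U)=\Op\Big(Ay\cdot\nabla U+\sum\Sigma_{jl}\partial_j\partial_lU\Big),
\]
where the second derivatives are distributions. Fix $y$ and set
\[
r_y(u)=U(u)-U(y)-\alpha(y)\cdot(u-y)-\beta(y)\big(h(u)-h(y)\big).
\]
We have $|\beta(u)-\beta(y)|\Lambda(u)\le K|u-y|$. This follows from the
gradient bound when $|u-y|\le\Lambda(u)/2$, and from boundedness
otherwise. Hence $|\nabla r_y(u)|\le K|u-y|$, and so
$|r_y(u)|\le K|u-y|^2$.

Now $\Op h$ commutes with itself, and
$\nabla U\cdot\Omega\nabla h=\alpha\cdot\Omega\nabla h$. Therefore
\[
Y=\sum\Sigma_{jl}\Op(\partial_j\partial_lU)
+\Op\big((\alpha(y)-\alpha)\cdot\Omega\nabla h\big)
+i\big[\Op(h-h(y)),\Op(r_y)\big].
\]
At the point $u$, each of $\nabla U$,
$(\alpha(y)-\alpha)\cdot\Omega\nabla h$ and $h-h(y)$ is bounded by
$K\Lambda(y)\Lambda(u-y)^2$. Write $\langle y'|Y|y\rangle$ as a sum of
integrals of Gaussian overlaps, and integrate by parts once in the first
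term. This gives
\[
|\langle y'|Y|y\rangle|\le K_s\Lambda(y)\Lambda(y-y')^{-s}
\qquad\text{for every }s>0 .
\]
Schur's test yields $\pm Y\le K\Op(\Lambda)\le\epsilon Q+K_\epsilon$.

\emph{The term with $H_3$.} Take a smooth partition of unity
$\sum_j\chi(2^{-j}y)=1$ on $y\ne0$, with $\chi$ supported in
$\frac12\le|y|\le2$. The functions $\chi(y)U(2^jy)/(4^j|y|^2)$, $j\ge0$,
are uniformly Lipschitz. Mollify them at a common small width to obtain
$\epsilon$-approximations $g_j$, and put $g=\sum_{j\ge J}g_j(2^{-j}\cdot)$.

Since $\|[H_3,e^{i\xi\cdot x}]\|\le K|\xi|$, Fourier inversion and
(\ref{op2}) give $\|[H_3,\Op g]\|\le K_\epsilon2^{-J}$. Choose $J$ so that
this is at most $\epsilon$. By (\ref{op3}), $\Op(|y|^2g)$ differs from
$\sum_lx_l\Op(g)x_l$ by a bounded operator. The Leibniz rule then gives
$\pm i[H_3,\Op(|y|^2g)]\le2\epsilon Q+K_\epsilon$.

The remainder satisfies $|U-|y|^2g|\le K\epsilon|y|^2+K_\epsilon$. Also,
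$H_3^*QH_3\le KQ$ by Assumption~\ref{A1}. By the Cauchy--Schwarz
inequality, the remainder contributes at most $K\epsilon Q+K_\epsilon$ to
the commutator. Rescaling $\epsilon$ proves (\ref{form}).

\emph{Passage to expectations.} Let $U_r=\chi_0(\cdot/r)U$, where
$\chi_0\in C_c^\infty$ equals one near zero. Lemma~\ref{L1} gives
(\ref{master}) for $\Op U_r$. The functions $U_r$ satisfy our hypotheses
uniformly in $r\ge1$, so $\pm\G(\Op U_r)\le KQ$. These forms converge on
$\Sw$ to $\G(\Op U)$. As $Q^{1/2}\rho_tQ^{1/2}$ has locally bounded trace,
dominated convergence gives (\ref{master}) for $\Op U$. Now (\ref{key})
follows from (\ref{form}).
\end{proof}

\subsection{A General Stability Theorem}
Fix $K_0$ such that $|\nabla h(y)|\le K_0|y|$ for $|y|\ge1$. A \emph{path}
is a solution $(y,E,\xi)$, with $\xi$ measurable, of
\begin{equation}\label{path}
\dot y=Ay+\Omega\xi,\qquad\dot E=\xi\cdot\dot y=\xi\cdot Ay,\qquad
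|\xi|\le K_0|y| .
\end{equation}
On a fixed time interval, $c|y(0)|\le|y(t)|\le K|y(0)|$. Along an orbit of
$b$, one can take $\xi=\nabla h(y)$ and $E=h(y)$. We measure the failure
of these identities by
\[
\ell(y,E,\xi)=|E-h(y)|+|y|\dist\big((y,\xi),\operatorname{graph}\nabla h\big).
\]
A sequence of paths on $[0,T]$ is \emph{asymptotically exact} if
\[
R_j:=|y_j(0)|\to\infty,\qquad E_j(0)=h(y_j(0)),\qquad
\int_0^T\ell(y_j,E_j,\xi_j)\,dt=o(R_j^2).
\]

\begin{theorem}\label{T1}
Let Assumption~\ref{A1} hold. Suppose there are $T>0$ and $\theta\in[0,1)$
such that every asymptotically exact sequence on $[0,T]$ satisfies
$\limsup_j|y_j(T)|/R_j\le\theta$. Then the quantum system is mean square
stable.
\end{theorem}

\begin{proof}
Fix $\theta_1\in(\theta^2,1)$. There is $\lambda\ge1$ such that
\begin{equation}\label{pen}
|y(T)|^2-\lambda\int_0^T\ell\,dt\le\theta_1|y(0)|^2
\end{equation}
for all paths with $|y(0)|\ge\lambda$ and $E(0)=h(y(0))$. Otherwise,
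counterexamples for $\lambda=1,2,\dots$ would form an asymptotically exact
sequence violating the hypothesis.

For $0\le t\le T+1$, define
\[
W_t(y,E)=\max\Big\{0,\ \sup\Big(|y(t)|^2-\lambda\int_0^t\ell\,ds\Big)\Big\},
\qquad V=\int_0^TW_t\,dt ,
\]
where the supremum is over paths starting at $(y,E)$. Paths are obtained
by setting $\xi=\Delta(t)y$ with measurable matrices
$\|\Delta(t)\|\le K_0$. For fixed $\Delta(\cdot)$, $y(t)$ is linear and
$E(t)-E(0)$ is quadratic in $y(0)$. It follows that $W_t$ is continuous in
$t$, and that $W_t$ and $V$ are locally Lipschitz on $|y|\ge1$. There,
both satisfy bounds of the form
\begin{equation}\label{lip}
0\le V\le K|y|^2,\qquad|\nabla_yV|\le K|y|,\qquad|\partial_EV|\le K .
\end{equation}
Also $W_t(y,h(y))\ge(1-Kt)|y|^2$, so $V(y,h(y))\ge c|y|^2$ for $|y|\ge1$.

Follow a constant $\Delta$ for a time $\tau$, and then an arbitrary path.
This shows that
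$W_t(y(\tau),E(\tau))\le W_{t+\tau}(y,E)+\lambda\int_0^\tau\ell\,ds$.
Integrate over $t\in[0,T]$, subtract $V(y,E)$, divide by $\tau$ and let
$\tau\to0$. At each point where $V$ is differentiable, we obtain
\begin{equation}\label{dp}
\mathcal D_\Delta V\le W_T-|y|^2+\lambda T\ell(y,E,\Delta y),\qquad
\mathcal D_\Delta=(A+\Omega\Delta)y\cdot\nabla_y+(\Delta y\cdot Ay)\partial_E .
\end{equation}

Let $\varrho$ be a smooth probability density supported in the unit ball
of $\R^{2n+1}$. For small $\eta>0$ and $|y|\ge2$, put
\[
\tilde V(y,E)=\int V(y+\eta|y|u,\,E+\eta|y|^2s)\,\varrho(u,s)\,du\,ds .
\]
This function is smooth and obeys (\ref{lip}), and
$|\tilde V-V|\le K\eta|y|^2$. Its derivative $\partial_E\tilde V$ is the
corresponding average of $\partial_EV$, and $\nabla_y\tilde V$ is the
average of $\nabla_yV$ up to $O(\eta|y|)$. Placing one more derivative on
the kernel gives
\begin{equation}\label{sec}
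|\nabla_y^2\tilde V|+|y||\nabla_y\partial_E\tilde V|
+|y|^2|\partial_E^2\tilde V|\le K_\eta .
\end{equation}
Let $U(y)$ be $\tilde V(y,h(y))$ multiplied by a smooth cutoff which
vanishes for $|y|\le3$ and equals one for $|y|\ge4$. By (\ref{lip}) and
(\ref{sec}), $U$ satisfies the hypotheses of Lemma~\ref{L2}. For
$|y|\ge4$, its coefficients are $\alpha=\nabla_y\tilde V(y,h(y))$ and
$\beta=\partial_E\tilde V(y,h(y))$.

For large $y$, choose $\|\Delta\|\le K_0$ with $\Delta y=\nabla h(y)$.
Then $b\cdot\nabla U(y)=\mathcal D_\Delta\tilde V(y,h(y))$. At $(y,h(y))$,
the right side of (\ref{dp}) is at most $(\theta_1-1)|y|^2$ by
(\ref{pen}). Over the averaging region, it changes by at most
$K\eta|y|^2$. The two coefficients of $\mathcal D_\Delta$ change by at
most $K\eta|y|$ and $K\eta|y|^2$. Averaging (\ref{dp}) therefore gives
\[
b\cdot\nabla U\le(\theta_1-1+K\eta)|y|^2,
\]
with $K$ independent of $\eta$. For small $\eta$, we conclude that
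$c|y|^2-K\le U\le K|y|^2$ and $b\cdot\nabla U\le-c|y|^2+K$ everywhere.
Lemma~\ref{L2} gives $\frac d{dt}\int U\,d\mu_t\le-c\int U\,d\mu_t+K$, and
(\ref{ms}) follows.
\end{proof}

\subsection{Large Coherent States}
The converse results need one further lemma. Let
$\varphi(s)=s\log(2+1/s)$, with $\varphi(0)=0$. This function is
increasing and concave, and $\int_0^1ds/\varphi(s)=\infty$. By Osgood's
lemma, if $0\le e(t)\le\delta+K\int_0^t\varphi(e(s))ds$ on $[0,T]$, then
$\sup e\to0$ as $\delta\to0$.

\begin{lemma}\label{L3}
Given $T,K_1,\epsilon>0$, there is $R_0$ with the following property. Let
$\bar y\in C^1([0,T])$ satisfy $R:=|\bar y(0)|\ge R_0$, $|\bar y|\le K_1R$
and
\begin{equation}\label{track}
|b(y)-\dot{\bar y}(t)|\le K_1R\,\varphi(|y-\bar y(t)|/R)+K_1
\qquad\forall y,\ t .
\end{equation}
Then every state trajectory starting at $|\bar y(0)\rangle$ satisfies
$\big|\langle Q\rangle_T-|\bar y(T)|^2\big|\le\epsilon R^2$. The number
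$R_0$ depends on $H_2$ only through the bounds in Assumption~\ref{A1}.
\end{lemma}

\begin{proof}
Let $e(t)=R^{-2}\int|y-\bar y(t)|^2d\mu_t$, so that $e(0)=2n/R^2$. By
Lemma~\ref{L1}, $\langle Q\rangle_t\le KR^2$. Apply Lemma~\ref{L2} to
$|y|^2$, and apply (\ref{master}) to $x$, for which
$\G(x)=\Op(b)+i[H_3,x]$. As $R\to\infty$, we get
\[
\dot e=2R^{-2}\int(y-\bar y)\cdot(b(y)-\dot{\bar y})\,d\mu_t+o(1)
\le4K_1\varphi(e)+o(1).
\]
The last step uses $s\varphi(s)\le2\varphi(s^2)$ and Jensen's inequality.
Osgood's lemma gives $e(T)\to0$, with the stated uniformity. The
conclusion follows from the triangle inequality in $L^2(\mu_T)$.
\end{proof}

\section{Non-quadratic Perturbation Hamiltonians}\label{sec:pert}
Fix $C\in\R^{m\times2n}$ and $k\ge0$. Define
\[
B=\Omega C^T,\qquad G(s)=C(sI-A)^{-1}B,\qquad
\K(y)=\{C^Tw:\ |w|\le k|Cy|\}.
\]
The sets $\K(y)$ are convex and compact, contain zero, and depend on $y$
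in a globally Lipschitz way. Our sector condition is
\begin{equation}\label{sector}
\dist(\nabla h(y),\K(y))=o(|y|)\qquad\text{as }|y|\to\infty .
\end{equation}
We define
\[
\W(k)=\{H_2:\ \text{Assumption~\ref{A1} holds with some $h$ satisfying
(\ref{sector})}\}.
\]
For example, $\W(k)$ contains $\Op(f(Cy))$ for every real $f\in C^1$ with
$|\nabla f(z)|\le k|z|+\delta$.

A second set is defined without choosing a quantization. For a continuous
form $X$ on $\Sw$, write $X(u)=D(u)^*XD(u)$ and
$X^\circ(y)=\langle y|X|y\rangle$. Let $\nabla X$ be the gradient of
$X(u)$ at $u=0$, so that $i[X,x]=\Omega\nabla X$. The set $\Z(k)$ consists
of the Hermitian forms $H_2$ such that $H_2^\circ$ satisfies
(\ref{sector}) and, for some $K$,
\begin{equation}\label{zyg}
\|\nabla H_2(u)+\nabla H_2(-u)-2\nabla H_2\|\le K|u|\qquad\forall u .
\end{equation}
Condition (\ref{zyg}) is a weak second derivative bound. It holds whenever
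all the double commutators $[[H_2,x_j],x_l]$ are bounded. This covers
quadratic Hamiltonians, and $H_2=f(Cx)$ when the entries of $Cx$ commute
and $\nabla f$ is Lipschitz.

\begin{lemma}\label{L4}
$\Z(k)\subset\W(k)$. Moreover, if $H_2\in\Z(k)$ and $v=\nabla H_2^\circ$,
then $h$ can be chosen so that
\begin{equation}\label{loglip}
\sup|\nabla h-v|<\infty,\qquad
|v(y+u)-v(y)|\le K\Lambda(y)\,\varphi\big(|u|/\Lambda(y)\big)
\quad\forall y,\ u .
\end{equation}
\end{lemma}

\begin{proof}
The average of $X(u)$ over a standard Gaussian vector $u$ equals
$\Op(X^\circ)$. Indeed, both operations convolve the Weyl symbol of $X$
with the same Gaussian \cite{Fol}. Let $X=H_2-\Op(H_2^\circ)$. Since the
Gaussian is even, (\ref{zyg}) shows that $\nabla X$ is bounded. Hence
$\|X(u)-X\|\le K|u|$. It follows that $H_3=X-\Op(X^\circ)$ and
$\nabla H_3$ are bounded. Take $h=H_2^\circ+X^\circ$. Then
$\nabla h-v=(\nabla X)^\circ$ is bounded, and $H_2\in\W(k)$.

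By (\ref{zyg}),
$|v(y+u)-v(y)|\le\frac12|v(y+2u)-v(y)|+K|u|$. Iterate this until
$2^j|u|\ge\Lambda(y)$, and then use $|v|\le K\Lambda$. This proves
(\ref{loglip}).
\end{proof}

The set $\W_4$ of \cite{PUJ} consists of Hermitian power series
$H_2=f(\zeta,\zeta^*)$. Here $\zeta=\zeta(x)$ is a complex linear form,
and the formal $\zeta$-derivatives satisfy
\begin{equation}\label{puj}
(f')^*f'\le\gamma^{-2}\zeta\zeta^*+\delta_1,\qquad(f'')^*f''\le\delta_2 .
\end{equation}
We read this definition in operator terms. That is, $H_2$ is a continuous
Hermitian form on $\Sw$, the form $H_2(u)$ depends only on
$\alpha=\zeta(u)$, and $f'$, $f''$ are its Wirtinger derivatives
$\partial_\alpha$, $\partial_\alpha^2$ at zero.

In the definition of $\W_4$ we assume that $\zeta$ and $\zeta^*$ are
linearly independent, since otherwise $f''$ is not determined by $H_2$. In
the dependent case, $H_2$ is a function of one quadrature, and it satisfies
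(\ref{zyg}) when that function has a Lipschitz derivative. We choose $C$
so that $Cy=\sqrt2(\operatorname{Re}\zeta(y),\operatorname{Im}\zeta(y))$.

Note that (\ref{puj}) does not bound the mixed second derivative. We
handle this by an estimate familiar for quasiconformal vector fields
\cite{Rei}.

\begin{lemma}\label{L5}
$\W_4\subset\Z(1/\gamma)$ for all $\delta_1,\delta_2\ge0$.
\end{lemma}

\begin{proof}
We have $\nabla H_2^\circ=C^Tw$ with $|w|^2=2|(f')^\circ|^2$. By
(\ref{puj}) and the Cauchy--Schwarz inequality,
$|w(y)|^2\le\gamma^{-2}|Cy|^2+K$. This gives (\ref{sector}).

For unit vectors $\phi,\psi\in\Sw$, let
$\Psi(\alpha)=\overline{\langle\phi,D(u)^*f'D(u)\psi\rangle}$, where
$\alpha=\zeta(u)$. By (\ref{puj}), this smooth function grows at most
linearly and $|\bar\partial\Psi|\le\sqrt{\delta_2}$. Apply the
Cauchy--Pompeiu formula on discs of radius tending to infinity. We obtain
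\[
\Psi(\alpha)+\Psi(-\alpha)-2\Psi(0)
=-\frac1\pi\int_{\mathbb C}
\frac{2\alpha^2\,\bar\partial\Psi(\beta)}{\beta(\beta^2-\alpha^2)}\,d^2\beta .
\]
The boundary terms vanish because the kernel is $O(|\beta|^{-3})$. By
scaling, the integral is at most $K\sqrt{\delta_2}|\alpha|$ with $K$
absolute. So $f'$ and its adjoint satisfy the estimate in (\ref{zyg}), and
hence so does $\nabla H_2$.
\end{proof}

\section{The Case of a Second Derivative Bound}\label{sec:smooth}
We now compare the quantum system with the classical system
\begin{equation}\label{lure}
\dot y=Ay+\Omega v(y).
\end{equation}
When $v(y)=C^T\nabla f(Cy)$, this is the Lur'e system
$\dot y=Ay+B\nabla f(Cy)$. Under (\ref{loglip}), it has a unique global
flow $\Phi_t$. We call it \emph{stable} if there are $c_1,c_2>0$ and
$c_3\ge0$ such that $|\Phi_t(y)|^2\le c_1e^{-c_2t}|y|^2+c_3$ for all $y$
and all $t\ge0$.

\begin{theorem}\label{T2}
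Let $H_2$ satisfy Assumption~\ref{A1} and let $v$ satisfy (\ref{loglip}).
In particular, one may take any $H_2$ in $\Z(k)$ or $\W_4$, with
$v=\nabla H_2^\circ$. Then the following are equivalent:
\begin{enumerate}
\item[(i)] the quantum system is mean square stable;
\item[(ii)] the classical system (\ref{lure}) is stable;
\item[(iii)] $\limsup_{|y|\to\infty}|\Phi_T(y)|/|y|<1$ for some $T>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (ii) implies (iii). Conversely, (iii) gives
$|\Phi_T(y)|\le\theta|y|+K$ with $\theta<1$. Iterating this and using the
linear growth of $v$ gives (ii).

Assume (iii), and take an asymptotically exact sequence on $[0,T]$. The
functions
$\sigma_j=R_j^{-1}\dist((y_j,\xi_j),\operatorname{graph}\nabla h)$ tend to
zero in $L^1$. By (\ref{loglip}),
$|\xi_j-v(y_j)|\le KR_j\varphi(\sigma_j)+K$. By Jensen's inequality, the
integral of this bound is $o(R_j)$. So
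$e_j(t)=|y_j(t)-\Phi_t(y_j(0))|/R_j$ satisfies
\[
e_j(t)\le o(1)+K\int_0^t\varphi(e_j(s))\,ds .
\]
Osgood's lemma gives $e_j(T)\to0$. Theorem~\ref{T1} now yields (i).

Assume (i). By (\ref{loglip}), the curves $\bar y(t)=\Phi_t(y)$ satisfy
the hypotheses of Lemma~\ref{L3} with one constant $K_1$ for all large
$y$. Since $\langle y|Q|y\rangle=|y|^2+n$, it follows from (\ref{ms}) that
\[
\limsup_{|y|\to\infty}|\Phi_T(y)|^2/|y|^2\le c_1e^{-c_2T}.
\]
Taking $T$ large gives (iii).
\end{proof}

This identifies the robust stability problem of \cite{PUJ} with a
classical one having the same $\gamma$ and $\delta_2$.

\begin{corollary}\label{C1}
Fix $\gamma$ and $\delta_2$. The following are equivalent:
\begin{enumerate}
\item[(i)] the quantum system is robustly mean square stable for $\W_4$,
for every $\delta_1$;
\item[(ii)] the system $\dot y=Ay+\Omega\nabla_yF(\zeta(y))$ is stable for
every smooth $F:\mathbb C\to\R$ such that $|\partial^2F|^2\le\delta_2$ and
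$|\partial F(\alpha)|^2-\gamma^{-2}|\alpha|^2$ is bounded above.
\end{enumerate}
\end{corollary}

\begin{proof}
If $H_2\in\W_4$, then $H_2^\circ=F\circ\zeta$ for such an $F$, by the
Cauchy--Schwarz inequality. Conversely, given $F$, (\ref{op1}) shows that
$\Op(F\circ\zeta)\in\W_4$ for some $\delta_1$. The scalar estimates in
Lemmas~\ref{L5} and \ref{L4} show that $v=\nabla(F\circ\zeta)$ satisfies
(\ref{loglip}) with $h=F\circ\zeta$. Theorem~\ref{T2} applies in both
directions.
\end{proof}

The theorem also makes dynamic multipliers available.

\begin{corollary}
Let $m=1$, let $A$ be Hurwitz and let $k>0$. Suppose there is a
non-negative $\psi\in L^1(\R)$ with $\|\psi\|_1<1$ whose Fourier transform
satisfies
\[
\inf_{\omega\in\R}\operatorname{Re}
\big[(1-\hat\psi(\omega))(k^{-1}-G(i\omega))\big]>0 .
\]
Then the quantum system is mean square stable for every $H_2=f(Cx)$ with
$f\in C^2(\R)$ and $0\le f''\le k$.
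\end{corollary}

\begin{proof}
Take $v(y)=C^T(f'(Cy)-f'(0))$. This field is Lipschitz and differs from
$\nabla H_2^\circ$ by a bounded function. The Zames--Falb theorem
\cite{ZF,MR} states that, under the displayed condition, the positive
feedback loop of $G$ with any nonlinearity of slope in $[0,k]$ vanishing
at zero has finite $L^2$ gain. Treating $Ce^{At}y(0)$ as an input gives
$\int_0^\infty|y|^2dt\le K|y(0)|^2$ for (\ref{lure}). Together with time
invariance and $|\dot y|\le K|y|$, this implies exponential stability. Now
apply Theorem~\ref{T2}.
\end{proof}

\section{The Case of No Second Derivative Bound}\label{sec:rough}
A force $w=\nabla f(z)$ with $|w|\le k|z|$ can do only a limited amount of
work between two points. To express this, let $d(z,z')$ be the infimum of
$\int|z|\,|dz|$ over curves from $z$ to $z'$ in $\R^m$. In the radial
variable $|z|^2/2$, this is a cone metric. If $\vartheta$ is the angle
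between $z$ and $z'$, then
\[
d(z,z')=\tfrac12\sqrt{|z|^4+|z'|^4-2|z|^2|z'|^2\cos\min(2\vartheta,\pi)} .
\]
We use only the definition and the following consequence of it:
\begin{equation}\label{dloc}
\big|d(z,z')-|z||z'-z|\big|\le\tfrac12|z'-z|^2 .
\end{equation}

A solution of $\dot y=Ay+Bw$, $z=Cy$ on $[0,T]$ is
\emph{$k$-admissible} if
\begin{equation}\label{adm}
|w|\le k|z|\ \text{ a.e.},\qquad
\Big|\int_s^tw\cdot\dot z\,d\tau\Big|\le k\,d(z(s),z(t))
\quad\forall s,t\in[0,T].
\end{equation}
Define
\[
\Gamma_k(T)=\max\{|y(T)|:\ y\text{ is $k$-admissible},\ |y(0)|=1\}.
\]
Since $CB$ is skew-symmetric, $w\cdot\dot z=w\cdot CAy$. Hence (\ref{adm})
is preserved when $k$ converges, $y$ converges uniformly and $w$ converges
weakly. So the maximum is attained, and $\Gamma_k(T)$ is upper
semicontinuous and nondecreasing in $k$. The values of $k$ for which
$\Gamma_k(T)<1$ for some $T$ therefore form an interval $[0,k_*)$, with
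$k_*\in[0,\infty]$. The number $k_*$ depends only on $A$ and $C$.

\begin{theorem}\label{T3}
The quantum system is robustly mean square stable for $\W(k)$ if and only
if $\Gamma_k(T)<1$ for some $T>0$, that is, if and only if $k<k_*$.

If $k\ge k_*$, then for any positive, nondecreasing, unbounded function
$\nu$, mean square stability fails for some $H_2=\Op(h)\in\W(k)$ with $h$
smooth and $\|\nabla^2h(y)\|\le\nu(|y|)$.
\end{theorem}

For necessity, an admissible trajectory must be approximated by an orbit
of a smooth, time-invariant perturbation. The following lemma does this.

\begin{lemma}\label{L6}
Suppose that $\Gamma_k(T)\ge1$, and let $\eta>0$. Then there is a real
$g\in C_c^\infty(\R^{2n}\setminus\{0\})$ such that
$\dist(\nabla g(y),\K(y))\le\eta|y|$ for all $y$, and such that
$\dot y=Ay+\Omega\nabla g(y)$ has a nonzero solution with
$|y(T)|\ge\frac12|y(0)|$.
\end{lemma}

\begin{proof}
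\emph{Step 1: Reduction.} By an annulus we mean a set
$\{r\le|y|\le r'\}$ with $r>0$. It suffices to find one annulus
$\mathcal O$ and, for each $\epsilon>0$, a smooth $g$ on $\R^{2n}$ such
that $\dist(\nabla g,\K)\le3\epsilon$ everywhere and the required solution
lies in $\mathcal O$ on $[0,T]$.

To see this, normalize $g(0)=0$, so that
$|g(y)|\le k\|C\|^2|y|^2+3\epsilon|y|$. Take
$\chi\in C_c^\infty(\R^{2n}\setminus\{0\})$ with $0\le\chi\le1$ and
$\chi=1$ near $\mathcal O$. By letting $\chi$ vary slowly in $\log|y|$, we
make $|y||\nabla\chi|$ as small as we wish. Since $\chi\K\subset\K$, the
function $\chi g$ has the required properties once $\epsilon$ is small.

\emph{Step 2: Equilibria.} Suppose that $Ay_0+Bw_0=0$ for some $y_0\ne0$
and $|w_0|\le k|Cy_0|$. A multiple of a reflection gives a symmetric
$\Delta$ with $\|\Delta\|\le k$ and $\Delta Cy_0=w_0$. Then
$g=\frac12(Cy)^T\Delta Cy$ and the constant solution $y_0$ suffice. By
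compactness, we may therefore assume that
\begin{equation}\label{speed}
|Ay+\Omega\xi|\ge c|y|\qquad\forall\xi\in\K(y).
\end{equation}

\emph{Step 3: Short times.} Consider a Lipschitz curve in a fixed annulus
with $\dot y=Ay+\Omega\xi$ and $\dist(\xi,\K(y))\le\sigma\le1$. Let
$\dot E=\xi\cdot Ay$. Let $\bar\xi$ be the mean of $\xi$ over $[s,t]$, and
put $\tau=t-s$. Then $\dist(\bar\xi,\K(y(s)))\le\sigma+K\tau$, and
\begin{align*}
y(t)-y(s)&=\tau(Ay(s)+\Omega\bar\xi)+O(\tau^2),\\
E(t)-E(s)&=\tau\bar\xi\cdot Ay(s)+O(\tau^2)
=\bar\xi\cdot(y(t)-y(s))+O(\tau^2).
\end{align*}
Introduce the metric $d_\epsilon(y,y')=k\,d(Cy,Cy')+\epsilon|y-y'|$. By
(\ref{speed}) and (\ref{dloc}), there is $\tau_\epsilon\in(0,\epsilon]$,
independent of the curve, such that
\begin{equation}\label{short}
|y(t)-y(s)|\ge c\tau,\qquad|E(t)-E(s)|\le d_\epsilon(y(s),y(t))
\qquad\text{if }\sigma,\tau\le\tau_\epsilon .
\end{equation}

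\emph{Step 4: A smooth embedded curve.} Take a $k$-admissible $y$ with
$|y(T)|\ge|y(0)|=1$, and put $\xi=C^Tw$. Let $\mathcal O$ be an annulus
containing the curve in its interior.

If $y$ is injective, let $I=[0,T]$. Otherwise, by (\ref{short}) there is a
shortest interval $[s,t]$, $s<t$, with $y(s)=y(t)$. We extend this piece
periodically and let $I$ be the resulting circle. By (\ref{adm}), $E$ is
then periodic too. In both cases, $y$ is injective on $I$ and
$|E(t)-E(s)|\le k\,d(Cy(s),Cy(t))$ on $I$.

Mollify $y$ in time to obtain $\tilde y$. In the interval case, first
continue $y$ past the endpoints with $w=0$. Put
$\tilde\xi=\Omega^{-1}(\dot{\tilde y}-A\tilde y)$, and let $\tilde E$ be a
primitive of $\tilde\xi\cdot\dot{\tilde y}$ which agrees with $E$ at one
fixed time. As the width tends to zero,
\begin{equation}\label{conv}
\tilde y\to y,\qquad\tilde E\to E,\qquad
\dist(\tilde\xi,\K(\tilde y))\to0
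\end{equation}
uniformly on bounded time intervals.

In the circle case, $\tilde E$ must also be made periodic. Its increment
over a period is $J(\tilde y)=\oint A_-\tilde y\cdot\dot{\tilde y}\,dt$,
where $A_-$ is the skew-symmetric part of $\Omega A$. We know that
$J(y)=0$. If $A_-\dot y=0$ a.e., then $A_-\dot{\tilde y}=0$ and
$J(\tilde y)=0$. Otherwise, choose a smooth periodic $\psi$ with
$\oint\psi\cdot A_-\dot y\,dt\ne0$. Then $J(y+r\psi)$ has a simple zero at
$r=0$. So $J(\tilde y+r\psi)=0$ for some $r$ tending to zero with the
width. We replace $\tilde y$ by $\tilde y+r\psi$, which preserves
(\ref{conv}).

For a sufficiently small width, $\tilde y$ embeds $I$ in $\mathcal O$, we
have $\dist(\tilde\xi,\K(\tilde y))\le\tau_\epsilon$, and
\begin{equation}\label{global}
|\tilde E(t)-\tilde E(s)|\le d_\epsilon(\tilde y(s),\tilde y(t))
\qquad\forall s,t\in I .
\end{equation}
For times within $\tau_\epsilon$ of each other, this follows from
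(\ref{short}). For the other pairs, $|y(t)-y(s)|$ is bounded below, and it
follows from (\ref{conv}). In the interval case, we also have
$|\tilde y(T)|\ge\frac12|\tilde y(0)|$. In the circle case, we obtain this
by starting at a point of least norm.

\emph{Step 5: The Hamiltonian.} On a tubular neighbourhood of the curve,
define
\[
g_1(\tilde y(t)+u)=\tilde E(t)+\tilde\xi(t)\cdot u
\qquad\text{for }u\perp\dot{\tilde y}(t).
\]
In the interval case, we prolong the curve slightly for this purpose.
Since $\dot{\tilde E}=\tilde\xi\cdot\dot{\tilde y}$, we have
$\nabla g_1(\tilde y)=\tilde\xi$.

On a sufficiently thin open neighbourhood $\mathcal N$ of $\tilde y(I)$,
the function $g_1$ is $1$-Lipschitz for $d_{2\epsilon}$. If not, there are
violating pairs $(y_j,y_j')$ converging to points of $\tilde y(I)$.
Distinct limits contradict (\ref{global}). If both limits equal
$\tilde y(t)$, then by (\ref{dloc}),
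\[
|g_1(y_j)-g_1(y_j')|\le|\tilde\xi(t)\cdot(y_j-y_j')|+o(|y_j-y_j'|)
\le d_{\epsilon+o(1)}(y_j,y_j'),
\]
which is again a contradiction.

McShane's extension \cite{McS},
$g_2(y)=\inf_{y'\in\mathcal N}[g_1(y')+d_{2\epsilon}(y,y')]$, agrees with
$g_1$ on $\mathcal N$ and is $1$-Lipschitz for $d_{2\epsilon}$. At almost
every $y$, it satisfies
\[
\nabla g_2(y)\cdot u\le k|Cy||Cu|+2\epsilon|u|\qquad\forall u .
\]
The right side is the support function of the closed
$2\epsilon$-neighbourhood of $\K(y)$. Hence
$\dist(\nabla g_2,\K)\le2\epsilon$.

Finally, take $\chi_1\in C_c^\infty(\mathcal N)$ with $0\le\chi_1\le1$ and
$\chi_1=1$ near $\tilde y(I)$. Let
$g=\chi_1g_1+(1-\chi_1)(g_2*\varrho)$, where $\varrho$ is a narrow
mollifier. Then $g$ is smooth, $\dist(\nabla g,\K)\le3\epsilon$, and
$\dot{\tilde y}=A\tilde y+\Omega\nabla g(\tilde y)$. Step 1 completes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
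\emph{Sufficiency.} Let $\Gamma_k(T)<1$ and $H_2\in\W(k)$. Take an
asymptotically exact sequence on $[0,T]$. Every subsequence has a further
subsequence along which
\begin{itemize}
\item $y_j/R_j\to y$ and $E_j/R_j^2\to E$ uniformly;
\item $\xi_j/R_j\to\xi$ weakly in $L^2$;
\item $h_j=R_j^{-2}h(R_j\cdot)\to h_\infty$ locally uniformly.
\end{itemize}
The limit solves (\ref{path}), and $E(t)=h_\infty(y(t))$. By
(\ref{sector}), $\int_0^T\dist(\xi_j,\K(y_j))dt=o(R_j)$. Convexity then
gives $\xi\in\K(y)$ a.e. Choosing $w$ of least norm, we get $\xi=C^Tw$
with $|w|\le k|Cy|$ and $\dot E=w\cdot\dot z$.

Next, we claim that $|h_\infty(y)-h_\infty(y')|\le k\,d(Cy,Cy')$ for all
$y,y'$. Orthogonal projection onto the range of $C$ does not increase
$\int|z||dz|$. Each piecewise smooth curve in that range from $Cy$ to
$Cy'$ lifts to a curve from $y$ to $y'$. Integrating $\nabla h_j$ along
the lift and using (\ref{sector}) proves the claim.

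Thus the limit trajectory is $k$-admissible, and
$\limsup|y_j(T)|/R_j\le\Gamma_k(T)$. Theorem~\ref{T1} gives mean square
stability.

\emph{Necessity.} Suppose that $\Gamma_k(T)\ge1$ for every $T$. Apply
Lemma~\ref{L6} with $T=j$ and $\eta=1/j$, obtaining $g_j$ and a solution
$y_j$. By scaling, we may take $|y_j(0)|=1$. Let $\mathcal O_j$ be an
annulus whose interior contains $y_j([0,j])$ and the support of $g_j$. For
radii $R_j$ such that the annuli $R_j\mathcal O_j$ are disjoint and tend
to infinity, define
\[
h(y)=\sum_jR_j^2\,g_j(y/R_j).
\]
This function is smooth and satisfies (\ref{sector}). Also,
$|\nabla h(y)|\le(k\|C\|^2+1)|y|$ for every such choice of radii.

The curve $\bar y=R_jy_j$ is an orbit of $b$ on $[0,j]$, and
$|b(y)-b(\bar y(t))|\le K_j|y-\bar y(t)|$ with $K_j$ independent of the
radii. Inside $R_j\mathcal O_j$, this holds because $\nabla g_j$ is
Lipschitz. Outside, it holds because $|y-\bar y(t)|\ge c_j(R_j+|y|)$.

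By the uniformity in Lemma~\ref{L3}, we can choose the $R_j$ successively
so large that the initial state $|R_jy_j(0)\rangle$ gives
\[
\langle Q\rangle_0=R_j^2+n,\qquad\langle Q\rangle_j\ge R_j^2/5 .
\]
Letting $j\to\infty$ rules out (\ref{ms}). Finally, $\nabla^2h$ is bounded
by $\sup\|\nabla^2g_j\|$ on $R_j\mathcal O_j$ and vanishes off these
annuli. Enlarging the $R_j$ gives the bound by $\nu$.
\end{proof}

The necessity proof uses the sublinear term in (\ref{sector}). In
particular, $h$ may depend weakly on directions in $\ker C$. We do not
claim that $k<k_*$ is necessary for the smaller set $\W_4$. For that set,
the exact condition is given by Corollary~\ref{C1}.

\begin{corollary}\label{C3}
If $A$ is Hurwitz and $k\|G\|_\infty<1$, then the system is robustly mean
square stable for $\W(k)$. With $k=1/\gamma$, this applies to $\W_4$.
\end{corollary}

\begin{proof}
The strict bounded real lemma gives $P>0$ such that
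$\frac d{dt}y^TPy\le-c|y|^2+|w|^2-k^2|z|^2$. So admissible trajectories
decay at a uniform exponential rate, and $k<k_*$.
\end{proof}

With $k=2/\gamma$, this contains \cite[Theorem~3]{PUJ}. With $k=1/\gamma$,
it gives \cite[Theorem~4]{PUJ} with the scalar condition replaced by
$\|G\|_\infty<\gamma$.

\section{Illustrative Examples}\label{sec:ex}
Consider two modes with nominal Hamiltonian
$\frac12\sum_j\omega_j(q_j^2+p_j^2)$ and coupling $L=\sqrt{2\kappa}\,a$,
where $\kappa>0$ and $\omega_1>0>\omega_2$. These describe two oppositely
detuned cavities.

\subsection{Comparison with the Small Gain and Popov Margins}
Let $\omega_1=1$, $\omega_2=-\sqrt2$ and $z=q_1+q_2$. Then
\[
G(s)=-\sum_j\frac{\omega_j}{(s+\kappa)^2+\omega_j^2},\qquad
G(i|\omega_j|)=\frac{i\operatorname{sgn}\omega_j}{2\kappa}+O(1)
\quad\text{as }\kappa\to0 .
\]
For the sector $|w|\le k|z|$, the Popov inequality requires a real
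$\lambda$ such that
\[
k^2|G(i\omega)|^2+\lambda\operatorname{Re}(i\omega G(i\omega))<1
\qquad\forall\omega .
\]
The small gain condition is the case $\lambda=0$. The second term is
non-negative at one of the two resonances. Hence both tests require
$k\le(2+o(1))\kappa$. In contrast, we show that
\begin{equation}\label{gap}
k_*/\kappa\to\infty\qquad\text{as }\kappa\to0 .
\end{equation}

Suppose instead that $k_*\le k=r\kappa$ for a fixed $r>0$ along a sequence
$\kappa\to0$. For each $T$, there is a $k$-admissible trajectory with
$|y(T)|\ge|y(0)|=1$. It satisfies
$\frac12\frac d{dt}|y|^2=-\kappa|y|^2-w(p_1+p_2)$. Let $\kappa\to0$ with
$T$ fixed. We obtain an undamped free motion on the unit sphere, and a
weak limit $u$ of $w/k$, such that
\[
|u|\le|z|,\qquad\Big|\int_s^tu\dot z\,d\tau\Big|\le d(z(s),z(t)),\qquad
-\frac1T\int_0^Tu(p_1+p_2)\,dt\ge\frac1r .
\]
By McShane's extension, $u\dot z=\frac d{dt}f_T(z)$ for a locally
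Lipschitz $f_T$ with $f_T(0)=0$ and $|f_T'(z)|\le|z|$.

Now let $T\to\infty$ along a subsequence. Then $f_T\to f$ locally
uniformly. The time averages of $\delta_{y(t)}$ and $u(t)\delta_{y(t)}$
converge to measures $\mu$ and $\bar u\mu$, with $\bar u$ bounded. The
measure $\mu$ is invariant and is carried by a single torus
$\{q_j^2+p_j^2=r_j^2\}$, which may reduce to a circle. It is uniform there
because $\omega_2/\omega_1$ is irrational.

For smooth $\phi$, integrate by parts first in time and then on the torus:
\[
\int\phi\,\bar u\dot z\,d\mu=-\int\dot\phi\,f(z)\,d\mu
=\int\phi\,f'(z)\dot z\,d\mu .
\]
Under $\mu$, the variable $z$ has a density and $\dot z\ne0$ a.e. Hence
$\bar u=f'(z)$. The symmetry $p\mapsto-p$ now gives
$\int\bar u(p_1+p_2)\,d\mu=0$. This contradicts the lower bound $1/r$ and
proves (\ref{gap}).

\subsection{The Scalar Condition of \cite{PUJ}}
Let $\omega_1=1$, $\omega_2=-1$ and $\zeta=q_1+iq_2$. In the notation of
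\cite{PUJ}, $\tilde E=(1,i,1,i)/\sqrt2$. The scalar transfer function in
\cite[Theorem~4]{PUJ} is then
\[
\frac12\sum_j\Big(\frac1{s+\kappa+i\omega_j}
-\frac1{s+\kappa-i\omega_j}\Big)=0 .
\]
So the frequency condition of that theorem holds for every $\gamma$.

However, $H_2=-\frac r8(\zeta+\zeta^*)^2=-\frac r2q_1^2$ satisfies
(\ref{puj}) with $\gamma=2/r$. It gives the first mode the eigenvalues
$-\kappa\pm\sqrt{r-1}$, so the system is unstable for $r>1+\kappa^2$. The
scalar bounded real lemma need not produce a matrix $P$ with the conjugate
block structure used in the proof in \cite{PUJ}. Corollary~\ref{C3} avoids
this difficulty by using the full transfer matrix.

\section{Conclusions}\label{sec:con}
We have given two exact stability conditions for linear quantum systems
with sector bounded Hamiltonian perturbations. Under a second derivative
bound, quantum mean square stability is equivalent to stability of the
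classical Lur'e system, for each perturbation separately. For the
anti-Wick class $\W(k)$, which has no such bound, robust stability holds
exactly when $k<k_*$. We have not given an algorithm for computing $k_*$.
We also leave open whether $k_*$ remains the margin when the perturbations
must be functions of $Cx$ alone with bounded second derivatives.

\end{document}
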